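# Simultaneous Asymptotic Efficiency in Models with Parameter-Dependent Support

Claude

*Autonomous unpublished manuscript*

## Abstract

When the support of the data depends on the parameters, Hirano and Porter (2003) showed that Bayes estimators are asymptotically efficient, but each loss function needs its own estimator. Under their convergence conditions, we ask how close one estimator can come to the efficiency bounds for all symmetric bowl-shaped losses at once. If some parameter direction moves the boundary to one side only, as an intercept does, the best possible efficiency is exactly one half. Asymptotically, it takes $2n$ observations to meet all the bounds for $n$ observations, and a single draw from the posterior does so. The posterior mean does equally well for convex losses. For losses that are mixtures of Gaussian kernels, its efficiency is at least $1/e$ in every dimension, and this constant is attained. With two or more boundary parameters, maximum likelihood has simultaneous efficiency zero whenever it converges to a unique maximizer of the limiting likelihood.

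## 1 Introduction

This paper determines how much efficiency must be given up when a model with parameter-dependent support is estimated without knowing the loss function. The issue arises whenever one estimate of an auction, search, or frontier model is reported to readers who will use it for different decisions. In regular models nothing is lost, because maximum likelihood (ML) is locally asymptotically minmax for every bowl-shaped loss.

Efficiency theory for nonregular models usually takes the loss as given. Extending Ibragimov and Hasminskii (1981) to models with covariates, Hirano and Porter (2003), henceforth HP, proved that the Bayes estimator for a given loss is efficient for that loss. Chernozhukov and Hong (2004) obtained related optimality and distributional results. HP point out that the optimal estimator changes with the loss. They do not say how nearly a single estimator can replace the whole family.

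We measure the shortfall in observations. An estimator has *simultaneous efficiency* at least $\lambda$ if, with $n/\lambda$ observations, it asymptotically meets the HP bound for $n$ observations under every loss in a given class. Our main result is that, for bowl-shaped losses and one-sided boundaries, the largest attainable value is $1/2$. The value does not depend on the number of parameters or on the distribution of the covariates, and it is attained by reporting one draw from the posterior.

We then turn to the usual estimators. The posterior mean has efficiency at least $1/2$ for convex losses, and at least $1/e$ for a class of nonconvex losses built from Gaussian kernels. In models with one boundary parameter per covariate cell, its efficiency over all bowl-shaped losses is exactly $1/e$. As the number of cells grows, no Bayes estimator covered by HP improves on this constant, whichever loss is used to define it. ML, when its limit is unique, has efficiency zero once there are two boundary parameters.

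The closest earlier result we know is due to Hayashi (2006). For scalar location families he compares the optimal large-deviation slopes of estimators that may and may not depend on the error tolerance. His bounds differ by a factor of two when the density has a single jump. Our impossibility proof extends that testing argument to vector parameters and covariates. The main new point is the converse: in any dimension, no symmetric bowl-shaped loss raises the cost above this factor. Comparing estimators under a whole class of losses follows Hwang (1985). The constant $e$ goes back to Fradelizi (1997), who showed that a log-concave density on $\mathbb R^k$ is at most $e^k$ times its value at the mean. That result covers infinitesimal error tolerances. We extend it, with the same constant, to Gaussian kernels of every width and shape.

Section 2 illustrates the results in the uniform model. Section 3 gives the general bound, and Section 4 evaluates particular estimators. Section 5 concludes. Proofs are in the appendices.

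## 2 Uniform Model

Consider a sample from $U[0,\theta]$, with $\theta=\theta_0(1-u/n)$. In the limit experiment we observe $W=u+\xi$, where $\xi$ is standard exponential. Under a flat prior, the posterior is the law of $W-\tilde\xi$, where $\tilde\xi$ is another standard exponential.

Take the loss $\mathbf 1\{|x|>r\}$, where $x$ is the estimation error. The optimal estimator is $W-r$, with risk $e^{-2r}$. It cannot be used without knowing $r$.

A posterior draw has error $\xi-\tilde\xi$ and risk $e^{-r}$. Doubling the sample halves the error, and so gives risk $e^{-2r}$ for every $r$. The posterior mean is $W-1$. For small $r$ it lies within $r$ of the truth with probability about $2r/e$, against the optimal $2r$. It therefore needs $e$ times as many observations.

The ML estimator $W$ has the same risk as the posterior draw, but this is special to one dimension. If we estimate the sum of two such parameters from independent samples, the ML error is $\xi_1+\xi_2$. It is smaller than $r$ with probability of order $r^2$, whereas order $r$ is attainable. No fixed increase in the sample size closes that gap for all $r$.

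With covariates, the posterior is supported on a random convex set, and these explicit calculations are unavailable. We will use the fact that it is still log-concave.

## 3 An Efficiency Bound for Models with Covariates

### 3.1 Limit Experiment

The observations $(y_i,x_i)$ are i.i.d., and $y_i$ has conditional density

$$f(y\mid x,\theta,\gamma)\,\mathbf 1\{y\ge g(x,\theta)\},\qquad \theta\in\mathbb R^k,\ \gamma\in\mathbb R^d .$$

We estimate $\theta$. Fix an interior point $(\theta_0,\gamma_0)$. For $h=(u,v)$, let $P_{n,h}$ be the law of the sample under $(\theta_0+u/n,\ \gamma_0+v/\sqrt n)$. Define a measure $\mu$ on $\mathbb R^k$ by

$$\mu(A)=E\big[f(g(x,\theta_0)\mid x,\theta_0,\gamma_0)\,\mathbf 1\{\nabla_\theta g(x,\theta_0)\in A\}\big].$$

**Assumption 1** *$\int(1+|z|)\,\mu(dz)<\infty$, and $\int|z'u|\,\mu(dz)>0$ for all $u\neq0$.*

Put $m=\int z\,\mu(dz)$. We use the Poisson representation of the limit, as in Chernozhukov and Hong (2004). Under $P_u$, let $N$ be a Poisson process of points $(z,y)$ with intensity $\mathbf 1\{y\ge z'u\}\,\mu(dz)\,dy$. Define

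$$K=\{u: z'u\le y\text{ for all }(z,y)\in N\},\qquad Z(u)=e^{m'u}\,\mathbf 1\{u\in K\},\qquad \Pi(du)=\frac{Z(u)\,du}{\int Z}.$$

Thus $\Pi$ is the flat-prior posterior. Unless stated otherwise, $N$ has law $P_0$.

**Assumption 2** *Under $P_{n,0}$, the finite-dimensional distributions of $Z_n(u)=dP_{n,(u,0)}/dP_{n,0}$ converge to those of $Z$.*

**Assumption 3** *For a fixed prior, let $\Pi_{n,h}$ be the posterior law of $n(\theta-\theta_0)-u$. For every $h$, and every continuous $b$ of at most linear growth, $\int b\,d\Pi_{n,h}\rightsquigarrow\int b\,d\Pi$ under $P_{n,h}$.*

Assumption 1 follows from the regularity conditions of HP, and Assumption 2 is part of their Theorem 2. Assumption 3 is the convergence of posterior integrals obtained in their Lemmas 11 and 11′, whose proofs use only continuity and polynomial growth of the integrand. We take these properties as our starting point.

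### 3.2 Simultaneous Efficiency

A loss $l:\mathbb R^k\to[0,\infty)$ is *bowl-shaped* if $l(0)=0$ and its sublevel sets are closed, convex, and symmetric about zero. Let $\mathcal L$ be the class of these losses, and $\mathcal L_c$ the subclass of convex ones.

For a possibly randomized estimator sequence $\hat\theta$, write $T_n=n(\hat\theta_n-\theta_0)$. Its local asymptotic risk and the benchmark risk are

$$R(\hat\theta,l)=\sup_h\sup_{M<\infty}\limsup_n E_{n,h}\min\{l(T_n-u),M\},\qquad B(l)=E\inf_a\int l(a-u)\,\Pi(du).$$

When Theorem 3 of HP applies to $l$, the number $B(l)$ is their efficiency bound. We use the same formula for every $l\in\mathcal L$. The *simultaneous efficiency* of $\hat\theta$ over a class $\mathcal M\subset\mathcal L$ is

$$\operatorname{eff}(\hat\theta,\mathcal M)=\sup\{\lambda>0:\ R(\hat\theta,l(\lambda\,\cdot))\le B(l)\text{ for all }l\in\mathcal M\},$$

with $\sup\emptyset=0$. Since the convergence rate is $n$, multiplying the error by $\lambda$ corresponds to using $n/\lambda$ observations.

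Call the model *one-sided* if there is a $w\ne0$ such that $z'w\ge0$ for $\mu$-almost every $z$. Every boundary with a free intercept is one-sided. So is the procurement auction example of HP with mean cost $1+x'\theta$ and $x\in[0,1]^2$, as $w=(1,1)'$ shows.

**Theorem 1** *Under Assumptions 1 and 2, if $m\neq0$, every estimator sequence satisfies*

$$\operatorname{eff}(\hat\theta,\mathcal L)\le\operatorname{eff}(\hat\theta,\mathcal L_c)\le\frac12\ \inf_{w:\,m'w>0}\frac{\int|z'w|\,\mu(dz)}{\int z'w\,\mu(dz)} .$$

*In a one-sided model the right side equals $1/2$.*

Some asymmetry is needed for such a bound. If $k=1$ and $\mu$ puts equal mass on $1$ and $-1$, the posterior is uniform on an interval, and its midpoint is optimal for all bowl-shaped losses.

## 4 Simultaneous Efficiency of Likelihood-Based Estimators

Assumptions 1–3 are maintained throughout this section.

### 4.1 A Draw from the Posterior

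Let $\hat\theta^{D}$ be one draw from the posterior distribution of $\theta$, and let $\hat\theta^{B}$ be the posterior mean.

**Theorem 2** *In every model, $\operatorname{eff}(\hat\theta^{D},\mathcal L)\ge1/2$ and $\operatorname{eff}(\hat\theta^{B},\mathcal L_c)\ge1/2$. Consequently, in every one-sided model,*

$$\max_{\hat\theta}\operatorname{eff}(\hat\theta,\mathcal L)=\max_{\hat\theta}\operatorname{eff}(\hat\theta,\mathcal L_c)=\frac12 .$$

For convex losses, the guarantee is a familiar consequence of Jensen's inequality. That argument says nothing about bounded losses, such as the indicator of missing a tolerance region. For those we use log-concavity of $\Pi$.

### 4.2 Bayes Estimators

It is natural to ask whether the posterior mean can replace the draw for nonconvex losses too. Let $\mathcal L_G\subset\mathcal L$ consist of the finite-valued losses

$$l(x)=\int_0^\infty\big(1-e^{-s\,x'Ax}\big)\,\nu(ds),$$

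where $A$ is positive semidefinite and $\nu$ is a measure. Examples are $1-e^{-x'Ax}$, $\log(1+x'Ax)$, and $(x'Ax)^{q/2}$ for $0<q<2$.

**Theorem 3** *In every model, $\operatorname{eff}(\hat\theta^{B},\mathcal L_G)\ge1/e$.*

To see that the constant is sharp, call the model *saturated* if $\mu$ has exactly $k$ support points $z_1,\dots,z_k$. This is the exponential shift model of HP with as many cells as parameters. It is one-sided.

The classes $\mathcal L$, $\mathcal L_c$ and $\mathcal L_G$ are invariant under invertible linear maps, so we may use $\mu(\{z_j\})z_j'u$ as the $j$th local parameter. Then

$$Z(u)=\prod_{j=1}^k e^{u_j}\mathbf 1\{u_j\le\xi_j\},$$

where $\xi_1,\dots,\xi_k$ are independent standard exponentials.

**Theorem 4** *In a saturated model, with these coordinates, the following hold.*

*(a) $\operatorname{eff}(\hat\theta^{B},\mathcal L)=\operatorname{eff}(\hat\theta^{B},\mathcal L_G)=1/e$ for every $k$.*

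*(b) If $T_n\rightsquigarrow\xi-b$ under $P_{n,0}$ for a constant vector $b$, then*

$$\operatorname{eff}(\hat\theta,\mathcal L_G)\le\exp\big(-1+\sqrt{3/k}\,\big).$$

*(c) Let $\mathcal M=\{x_1^2,\dots,x_k^2,\ \max_j|x_j|\}$. There are numbers $\varepsilon_k\to0$ such that $\operatorname{eff}(\hat\theta,\mathcal M)\le1/2+\varepsilon_k$ for every estimator sequence.*

Remarks: In a saturated model the limiting posterior is a translate of a fixed distribution. Hence every Bayes estimator covered by Theorem 3 of HP has a limit of the form in (b). So does ML with a constant bias correction. For $k\ge32$, none of these estimators reaches efficiency $1/2$ over $\mathcal L$.

The proof of Theorem 1 uses losses that penalize only large errors. Part (c) shows that, when $k$ is large, squared error and maximum absolute error already force nearly the same cost.

### 4.3 Maximum Likelihood

**Theorem 5** *Let $k\ge2$. Suppose that $Z$ almost surely has a unique maximizer $\hat u$, and that $n(\hat\theta^{ML}_n-\theta_0)\rightsquigarrow\hat u$ under $P_{n,0}$. Then $\operatorname{eff}(\hat\theta^{ML},\mathcal L)=0$.*

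Chernozhukov and Hong (2004) give conditions for this convergence. The failure occurs already for zero–one losses in the single linear combination $m'\theta$.

## 5 Conclusion

In one-sided models, making the efficiency theorem of HP hold for one estimator and all symmetric bowl-shaped losses costs exactly half the sample. A posterior draw attains this limit, and the posterior mean attains it for convex losses.

For nonconvex losses we proved that the posterior mean has efficiency at least $1/e$ in two cases: Gaussian mixture losses in all models, and all bowl-shaped losses in saturated models. We have not proved that the same constant holds for all bowl-shaped losses in all models.

## A Inequalities for Log-Concave Distributions

We use four standard facts.

1. If $D$ has an even log-concave density and $l$ is bowl-shaped, then $El(D)\le El(D+c)$ for all $c$ (Anderson, 1955).
2. Marginals of log-concave functions are log-concave (Prékopa, 1973).
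3. A density proportional to a log-concave function times $e^{-t|x|^2}$ has covariance at most $I/(2t)$ (Brascamp and Lieb, 1976).
4. A log-concave function with finite positive integral is bounded by $Ce^{-c|x|}$ for some $C,c>0$.

For independent copies $X,\tilde X$, write $S=(X+\tilde X)/2$ and $D=(X-\tilde X)/2$. The first lemma is in the tradition of the peakedness inequalities of Proschan (1965) and Olkin and Tong (1988), but does not require $X$ to be symmetric.

**Lemma 6** *If $X$ has a log-concave density $p$, then $El(D)\le El(X-a)$ for every bowl-shaped $l$ and every $a$.*

PROOF: Given $S=s$, the density of $D$ is proportional to $p(s+d)p(s-d)$, which is even and log-concave. Since $X-a=D+(S-a)$, the result follows by applying Fact 1 conditionally on $S$. □

**Lemma 7** *If $X$ has a log-concave density $p$ and mean $\bar x$, then for every positive semidefinite $A$ and every $a$,*

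$$E\exp\big\{-e^{-2}(X-\bar x)'A(X-\bar x)\big\}\ \ge\ E\exp\big\{-(X-a)'A(X-a)\big\}.$$

Steps 1 and 2 below are versions, with a prescribed mean in place of symmetry, of the variance inequality and the (B)-theorem of Cordero-Erausquin, Fradelizi, and Maurey (2004). Step 3 adapts the tangent-plane proof of Fradelizi's inequality.

PROOF: Replace $X$ by $A^{1/2}X$, viewed as a vector in the range of $A$. By Fact 2, it suffices to show, for $t>0$, that

$$Ee^{-t|X-\bar x|^2/2}\ge Ee^{-e^2t|X-a|^2/2}.\tag{1}$$

*Step 1.* Let $Q$ have density proportional to $p(x)e^{\eta'x-t|x|^2/2}$, and form $S,D$ from two independent draws from $Q$. Given $S$, the vector $D$ has mean zero and, by Fact 3, covariance at most $I/(2t)$. A quadratic polynomial $q$ satisfies $q(S+D)-q(S-D)=2\nabla q(S)'D$. Therefore

$$\operatorname{Var}_Q(q)=2E\big(\nabla q(S)'D\big)^2\le\frac1tE|\nabla q(S)|^2.\tag{2}$$

*Step 2.* For $b$ in the interior of the support of $p$, and $t=e^\tau$, define

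$$J(\eta,b,\tau)=-\log\int p(x)\,e^{\eta'(x-b)-t|x-b|^2/2}\,dx,\qquad V(b,\tau)=\max_\eta J(\eta,b,\tau).$$

As a function of $\eta$, $J$ has a negative definite Hessian and tends to $-\infty$ at infinity. Its maximizer is the unique $\eta$ for which the probability measure $Q$ proportional to the integrand has mean $b$. By the implicit function theorem $V$ is smooth, and

$$\nabla_bV=\eta,\qquad\partial_\tau V=t\sigma^2/2,\qquad\text{where }\sigma^2=E_Q|X-b|^2.\tag{3}$$

We claim that $V$ is jointly convex. Hold $\eta$ at its maximizing value and move along the line $(b+\varepsilon c,\ \tau+\varepsilon\beta)$. With $y=x-b$, the first two derivatives of the exponent at $\varepsilon=0$ are

$$q_1=-\eta'c+t\,c'y-\tfrac12t\beta|y|^2,\qquad q_2=-t|c|^2+2t\beta\,c'y-\tfrac12t\beta^2|y|^2 .$$

By (2),

$$\operatorname{Var}_Q(q_1)\le tE|c-\beta(S-b)|^2=t|c|^2+\tfrac12t\beta^2\sigma^2=-E_Qq_2 .$$

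The second derivative of $J$ along the line is $-E_Qq_2-\operatorname{Var}_Q(q_1)$, so it is nonnegative. Since $V\ge J$ with equality at $\varepsilon=0$, the same is true of $V$. This proves the claim.

*Step 3.* Let $Y=X+G/\sqrt t$, where $X\sim p$ and $G$ is an independent standard normal vector. Put

$$b=E(X\mid Y),\qquad\sigma^2=E(|X-b|^2\mid Y),\qquad\eta=t(Y-b).$$

The conditional law of $X$ given $Y$ is the measure $Q$ of Step 2 at $(b,\tau)$, with this $\eta$. By convexity and (3), for any fixed interior point $b_0$,

$$V(b_0,\tau+2)\ge V(b,\tau)+\eta'(b_0-b)+t\sigma^2 .$$

Now $E\eta=0$, and

$$E\eta'b=tE(Y-b)'X=tE(X-b)'X=tE\sigma^2 .$$

Taking expectations and using Jensen's inequality gives

$$V(b_0,\tau+2)\ge EV(b,\tau)\ge V(\bar x,\tau)\ge J(0,\bar x,\tau)=-\log Ee^{-t|X-\bar x|^2/2}.$$

Finally, set $s=e^2t$, and let $b_0$ be the mean of the density proportional to $p(x)e^{-s|x-a|^2/2}$. The maximizer at $(b_0,\tau+2)$ is $s(a-b_0)$, so

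$$V(b_0,\tau+2)=-\log Ee^{-s|X-a|^2/2}-\tfrac12s|a-b_0|^2 .$$

This proves (1). □

**Lemma 8** *Let $\xi,\tilde\xi$ be independent vectors of independent standard exponentials, and let $\iota=(1,\dots,1)'$. For every closed symmetric convex set $C$,*

$$P(\xi-\iota\in eC)\ge P\big((\xi-\tilde\xi)/2\in C\big).$$

PROOF: Form $S,D$ from $\xi,\tilde\xi$. We may assume that $C$ has nonempty interior, since otherwise the right side is zero. The function $F(x)=P(\xi\in x+eC)$ is log-concave and positive near $\iota$. Hence there is an $\eta$ with $F(x)\le F(\iota)e^{-\eta'(x-\iota)}$ for all $x$. It follows that

$$F(\iota)\ge E\big[e^{\eta'(\tilde\xi-\iota)}\mathbf 1\{2D\in eC\}\big]\ge E\big[e^{\eta'(S-\iota)}\mathbf 1\{2D\in eC\}\big].$$

For the second inequality, exchange $\xi$ and $\tilde\xi$, average the two expressions, and use convexity of the exponential.

We have $S_j=|D_j|+\min(\xi_j,\tilde\xi_j)$. The minimum is exponential with rate 2 and is independent of $D_j$, which has density $e^{-2|d|}$. The last expectation is finite, so every $\eta_j<2$. Set $\rho_j=2/(2-\eta_j)$ and $s_j=2\rho_j/e$. Integrating out the minima and rescaling the $D_j$ gives

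$$F(\iota)\ge\Big(\prod_j\rho_j^2e^{2/\rho_j-2}\Big)\,P\big((s_1D_1,\dots,s_kD_k)\in C\big).\tag{4}$$

Remove the factors $s_j$ one at a time, in the manner of Kanter (1977). The conditional probability of $C$ given the $j$th coordinate is even and log-concave. If $s_j\le1$, the probability with $s_jD_j$ is therefore at least the probability with $D_j$. If $s_j>1$, the density of $s_jD_j$ is at least $1/s_j$ times that of $D_j$. Thus the probability in (4) is at least $P(D\in C)\prod_j\min(1,1/s_j)$.

The inequality $e^{x-1}\ge x$ gives

$$\rho^2e^{2/\rho-2}=\big(\rho e^{1/\rho-1}\big)^2\ge1,\qquad\rho^2e^{2/\rho-2}\cdot\frac e{2\rho}=\frac\rho2e^{2/\rho-1}\ge1 .$$

Hence $F(\iota)\ge P(D\in C)$. □

## B Proofs of Theorems

Write $H(u)=\int(z'u)_+\,\mu(dz)$. Then $P_0(u\in K)=e^{-H(u)}$ and $H(u)-H(-u)=m'u$.

Let $N+u$ denote the image of $N$ under $(z,y)\mapsto(z,y+z'u)$. An estimator $T$ in the limit experiment, possibly randomized, is *equivariant* if replacing $N$ by $N+u$ shifts its conditional law by $u$. Part (b) of the next lemma is the usual identity behind the estimator of Pitman (1939).

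**Lemma 9** *Suppose Assumption 1 holds.*

*(a) Almost surely, $\Pi$ is a well-defined log-concave distribution, and the sets $\{Z\ge c\}$, $c>0$, are compact.*

*(b) Let $T$ be equivariant. Given $N$, draw $U\sim\Pi$ independently of $T$. Under $P_0$, the vectors $T$ and $T-U$ have the same law. In particular, this law is absolutely continuous.*

PROOF: (a) The set $K$ is closed and convex. Only finitely many points of $N$ have $y\le|z|$, and all have $y>0$, so $K$ contains a neighborhood of zero. Moreover,

$$EZ(u)^{1/2}=\exp\Big(-\tfrac12\int|z'u|\,\mu(dz)\Big)$$

is integrable in $u$. By Fact 4, $Z^{1/2}$ almost surely decays exponentially. Both assertions follow.

(b) The law $P_0$ conditioned on $\{u\in K\}$ equals the law $P_u$ conditioned on $\{0\in K\}$. Both are Poisson on $\{y\ge\max(0,z'u)\}$. The conditioning events have probabilities $e^{-H(u)}$ and $e^{-H(-u)}$. Hence, for measurable $\Phi\ge0$,

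$$E_0[Z(u)\Phi(N)]=E_u[\mathbf 1\{0\in K\}\Phi(N)].$$

For measurable $b\ge0$, put $F(N,u)=E[b(T-u)\mid N]$ and $I(N)=\int Z$. Then $F(N+u,u)=F(N,0)$ and $I(N+u)=e^{m'u}I(N)$. Therefore

$$E_0\,b(T-U)=\int E_u\frac{\mathbf 1\{0\in K\}F(N,u)}{I(N)}\,du=\int E_0\frac{Z(-u)F(N,0)}{I(N)}\,du=E_0\,b(T).\qquad\square$$

Let $\bar u$ be the mean of $\Pi$, and let $\hat u$ be any maximizer of $Z$. For $u\in K$, put $\Delta(u)=m'(\hat u-u)\ge0$. This does not depend on the choice of maximizer.

PROOF of Theorem 1: We use the convex losses $l_r(x)=(|m'x|-r)_+$, $r>0$. First we bound $B(l_r)$.

Fix $0<s<1$. The map $u\mapsto\hat u+(1-s)(u-\hat u)$ sends $K$ into itself and multiplies $\Delta$ by $1-s$. A change of variables gives

$$\int e^{s\Delta}\,d\Pi=\frac{\int_Ke^{-(1-s)\Delta}}{\int_Ke^{-\Delta}}\le(1-s)^{-k}.$$

Letting $s\downarrow0$ in this bound shows that $\bar\Delta=\int\Delta\,d\Pi\le k$. Take $a=\bar u+(k-r)m/|m|^2$. For $u\in K$,

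$$m'(a-u)=\Delta(u)-\bar\Delta+k-r\in[-r,\ \Delta(u)+k-r].$$

Thus $l_r(a-u)\le(\Delta+k-2r)_+\le e^{s(\Delta+k-2r)}/s$. It follows that $B(l_r)\le C_se^{-2sr}$, with $C_s$ independent of $r$.

Suppose that $R(\hat\theta,l_r(\lambda\,\cdot))\le B(l_r)$ for all $r$. Taking $M=1$ in the definition of $R$ gives, for all $h$, $r$ and $s$,

$$\limsup_nP_{n,h}\big(\lambda|m'(T_n-u)|\ge r+1\big)\le C_se^{-2sr}.\tag{5}$$

If $\lambda$ exceeds the bound in the theorem, we can choose $w$ and $s<1$ such that

$$\delta=2s\lambda\,m'w-H(w)-H(-w)>0 .$$

For large $t$, set $u=tw$ and define $r_1,r_2>0$ by

$$2s(r_1+1)=H(u)+t\delta/2,\qquad2s(r_2+1)=H(-u)+t\delta/2 .$$

Then $r_1+r_2+2=\lambda m'u$. Let $A_n=\{\lambda m'T_n\ge r_1+1\}$. By Assumption 2,

$$e^{m'u}P_{n,0}(A_n)+P_{n,(u,0)}(A_n^c)\ge E_{n,0}\min\{e^{m'u},Z_n(u)\}\longrightarrow e^{-H(-u)}.$$

On $A_n^c$ we have $\lambda m'(T_n-u)<-(r_2+1)$, so (5) bounds both probabilities on the left. Multiplying by $e^{H(-u)}$ yields

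$$1\le C_s\big(e^{H(u)-2sr_1}+e^{H(-u)-2sr_2}\big)=2C_se^{2s-t\delta/2}.$$

This is false for large $t$, which proves the bound.

The ratio in the theorem is always at least one. In a one-sided model it equals one at the defining vector $w$, for which $m'w>0$ by Assumption 1. □

PROOF of Theorems 2 and 3: Given $N$, let $U,\tilde U$ be independent draws from $\Pi$. By Assumption 3, under every $P_{n,h}$ the error $T_n-u$ converges in law to $\tilde U$ for the posterior draw. By the Cramér–Wold device, it converges to $\bar u$ for the posterior mean.

Both limits are equivariant. By Lemma 9 they are absolutely continuous, and so give no mass to the boundary of any convex set. Write $\min(l,M)=\int_0^M\mathbf 1\{l>c\}\,dc$. Dominated convergence in $n$, monotone convergence in $M$, and Lemma 9(b) give

$$R(\hat\theta^{D},l(\lambda\,\cdot))=El\big(\lambda(\tilde U-U)\big),\qquad R(\hat\theta^{B},l(\lambda\,\cdot))=El\big(\lambda(\bar u-U)\big).\tag{6}$$

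Now condition on $N$. By Lemma 6, the first expression is at most $B(l)$ when $\lambda=1/2$. If $l$ is convex, Jensen's inequality shows that the second expression is at most the first. Together with Theorem 1, this proves Theorem 2.

If $l\in\mathcal L_G$, apply Lemma 7 to $\Pi$ with the matrix $sA$, and integrate with respect to $\nu(ds)$. The result is

$$\int l\big((\bar u-u)/e\big)\,\Pi(du)\le\inf_a\int l(a-u)\,\Pi(du).$$

Taking expectations proves Theorem 3. □

PROOF of Theorem 4: Here $\Pi$ is the conditional law of $\xi-\tilde\xi$ given $\xi$. Hence $\bar u=\xi-\iota$ and $B(l)=\inf_aEl(\xi-a)$. We begin with (b).

(b) Suppose the efficiency inequalities hold at $\lambda$ for all of $\mathcal L_G$. Let $L$ be a $j\times k$ matrix of rank $j$, and let $p_L$ be the upper semicontinuous log-concave density of $L\xi$. The loss $1-e^{-s|Lx|^2}$ gives

$$Ee^{-s\lambda^2|L(\xi-b)|^2}\ge\sup_aEe^{-s|L(\xi-a)|^2}.$$

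Multiplying by $(s/\pi)^{j/2}$ and letting $s\to\infty$, we obtain $\lambda^{-j}p_L(Lb)\ge\sup p_L$. With $L=I$, this shows that $b$ has nonnegative coordinates and that

$$\lambda\le e^{-\iota'b/k}.\tag{7}$$

This settles $k=1$. For $k\ge2$, take $L=\iota'$, so that $p_L$ is a gamma density. We get

$$\lambda\le(xe^{1-x})^{k-1},\qquad x=\iota'b/(k-1).$$

We may assume $\lambda>1/e$. Since $x-1-\log x\ge(1-x)^2/2$ on $(0,1]$, it follows that $x\ge1-\sqrt{2/(k-1)}$. By the Cauchy–Schwarz inequality,

$$\iota'b\ge k-1-\sqrt{2(k-1)}\ge k-\sqrt{3k}.$$

Substitution in (7) proves (b).

(a) Applying Lemma 8 to the sublevel sets of $l$, and then Lemma 6, gives $El((\xi-\iota)/e)\le B(l)$ for all $l\in\mathcal L$. By (6), $\operatorname{eff}(\hat\theta^B,\mathcal L)\ge1/e$. Inequality (7) with $b=\iota$ gives $\operatorname{eff}(\hat\theta^B,\mathcal L_G)\le1/e$.

(c) We have $B(x_j^2)=1$. For $a=\frac12\log k$,

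$$\max_j|\xi_j-a|\le a+\sum_j(\xi_j-2a)_+ ,$$

so $B(\max_j|x_j|)\le\frac12\log k+1$.

Suppose the efficiency inequalities for $\mathcal M$ hold at some $\lambda\ge1/2$, and let $k$ be large. Put $c=\sqrt{\log k}$ and $t=\log k-c$. Let $u^j$ be $t$ times the $j$th coordinate vector, and let $A_n=\{\max_j|T_{n,j}|>t-c\}$. The inequality for $x_j^2$ gives

$$\liminf_nP_{n,(u^j,0)}(A_n)\ge1-4/c^2 .$$

The variables $Z(u^j)=e^t\mathbf 1\{\xi_j\ge t\}$ are independent. Their average $\bar Z$ has mean one and variance at most $e^t/k=e^{-c}$. By Assumption 2, the total variation distance between $P_{n,0}$ and $k^{-1}\sum_jP_{n,(u^j,0)}$ converges to $E(1-\bar Z)_+\le e^{-c/2}$. Thus

$$\liminf_n P_{n,0}(A_n)\ge1-4/c^2-e^{-c/2}.$$

The inequality for $\max_j|x_j|$ now implies

$$\lambda(\log k-2c)\big(1-4/c^2-e^{-c/2}\big)\le\tfrac12\log k+1 .$$

This proves (c). □

PROOF of Theorem 5: Since $K$ has nonempty interior, uniqueness of $\hat u$ implies $m\ne0$. Let $q$ be the density of $\Delta$ under $\Pi$. It is log-concave, and $q(s)$ is proportional to $e^{-s}$ times the $(k-1)$-dimensional volume of $\{u\in K:\Delta(u)=s\}$.

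The compact sets $\{u\in K:\Delta(u)\le s\}$ decrease to $\{\hat u\}$ as $s\downarrow0$. Their diameters therefore tend to zero. Because $k\ge2$, it follows that $q(s)\to0$ as $s\downarrow0$.

Put $q^*=\sup q$ and $\beta_r=\sup_a\Pi(|m'(a-u)|\le r)$. Then $\beta_r/r\to2q^*$ as $r\downarrow0$. We check that $Eq^*<\infty$.

Couple $P_0$ and $P_w$ by using the same Poisson points above both boundaries. This shows that their total variation distance is at most $\int|z'w|\,\mu(dz)$. Let $T$ be a posterior draw, and take $w=4rm/|m|^2$. By Lemmas 6 and 9 and equivariance,

$$E\beta_r\le P_0(|m'T|\le2r)=P_0(m'T\le2r)-P_w(m'T\le2r)\le Cr,$$

with $C$ independent of $r$. Fatou's lemma gives $Eq^*<\infty$.

Suppose the efficiency inequalities hold at some $\lambda>0$. Apply them to the loss $\mathbf 1\{|m'x|>r\}$. The portmanteau theorem and Lemma 9(b), applied to $\hat u$, give

$$E\beta_r\le P_0(\lambda|m'\hat u|\le r)=E\int_0^{r/\lambda}q(s)\,ds .$$

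Divide by $r$ and let $r\downarrow0$. The two integrands are dominated by $2q^*$ and $q^*/\lambda$. The left side tends to $2Eq^*>0$, while the right side tends to zero. This contradiction proves the theorem. □
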